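\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bT}{\mathbf{T}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\curl}{curl}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\cond}{cond}

\begin{document}
\title{A Gap-Independent Preconditioner for High-Contrast Inclusions in Pairwise Near Contact, and the Limits of Two-Body Preconditioning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent We consider conductivity, elasticity and Stokes flow in a convex domain in two or three dimensions, with many high-contrast inclusions separated by arbitrarily small gaps. The inclusions are uniformly star-shaped, have comparable sizes and stay away from the wall, and no three of them approach a common point. We construct a preconditioner for the saddle point formulation from two-body problems and one contact network. Its condition number is bounded independently of the gaps, the contrasts and the number of inclusions. For conductivity and elasticity the same holds for linear finite elements, uniformly over shape-regular meshes that resolve the inclusions. We then determine what happens without the network: every small eigenvalue of the two-body preconditioned operator is comparable to the corresponding eigenvalue of a matrix indexed by the contacts. For a fixed cluster of equal rigid spheres in Stokes flow, the condition number is of the order of the inverse gap if the contact framework carries a self-stress, and is at most logarithmic otherwise. Finally, on chains of balls no positive definite preconditioner of bounded range for the Schur complement is independent of the gap.
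\end{abstract}

\section{Introduction}

We study iterative methods for the problem
\begin{equation}\label{E:pde}
-\nabla\cdot[\sigma(x)\nabla u]=f\quad\text{in }\Omega\subset\mathbb{R}^d,\qquad d\in\{2,3\},
\end{equation}
and for its analogues in elasticity and Stokes flow. The coefficient equals $1+1/\varepsilon_i$ in the inclusion $D_i$, $i=1,\dots,m$, and equals $1$ elsewhere. The inclusions may be numerous and may almost touch, as they do in dense composites and suspensions.

Gorb, Kurzanova and Kuznetsov \cite{gkk} treat \eqref{E:pde} as a saddle point problem with an auxiliary unknown in each inclusion. When the gaps are comparable to the inclusions, they prove that the Schur complement is spectrally equivalent to a matrix with one block per inclusion. A bounded number of Poisson solves per digit then suffices at any contrast. In their last experiment the convergence deteriorates as the gaps close, and they leave closely spaced inclusions as an open problem. A correction of fixed rank cannot solve it: already for two discs, the number of small eigenvalues is unbounded as the gap closes \cite{bt}.

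The natural remedy is to add a block for every close pair. Pair corrections have a long history in computations for suspensions and composites \cite{dbb,sm,cg,lmn}. Broms, Tornberg and Barnett \cite{btb} recently made them the basis of a two-body preconditioner for large planar Stokes problems. We know of no theorem that says when such a method is independent of the gaps, or what has to be added when it is not. This paper answers both questions for the symmetric additive form of the method.

We assume that $\Omega$ is convex, that the inclusions are uniformly star-shaped, of comparable size and away from the wall, and that no three of them approach a common point. The last condition is automatic for discs, spheres and other uniformly smooth bodies. The results are as follows.

\begin{enumerate}
\item \emph{Pairs and a network suffice} (Theorem \ref{T:main}). The two-body blocks, together with one coarse problem on the contact network, give a preconditioner that is uniform in the gaps, in $\varepsilon_i\in[0,1]$ and in $m$. For conductivity and elasticity it is also uniform in the mesh. In this geometric setting, this solves the problem left open in \cite{gkk}.
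\item \emph{The effect of omitting the network is known up to constants} (Theorem \ref{T:spec}). The small eigenvalues left by two-body preconditioning are comparable, one by one, to those of a matrix indexed by the contacts. No other sum of nonnegative pair terms, with boundedly many terms per inclusion, has a condition number of smaller order.
\item \emph{The obstruction is rigidity} (Theorem \ref{T:balls}). Take a fixed cluster of equal balls at infinite contrast, with gaps $\delta\to0$. For conductivity and planar Stokes flow, the two-body condition number stays bounded exactly when the graph of closing gaps has no cycle. For Stokes flow in space, it is of order $1/\delta$ exactly when this graph, regarded as a bar framework, carries a self-stress. Otherwise it is $O(|\log\delta|)$.
\item \emph{Larger local blocks cannot replace the network} (Theorem \ref{T:range}). On long chains of rigid spheres in Stokes flow, every positive definite preconditioner of range $L$ for the Schur complement has condition number at least $c/(\delta L^2)$. Corresponding bounds hold in the other models.
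\end{enumerate}

Network approximations of effective properties go back to Keller \cite{keller}. They were justified for perfect conductors in \cite{bk} and for rigid discs and spheres in a viscous fluid in \cite{bbp,bgn}. The need for additional flux variables in planar flow was found in \cite{bgn}. A network energy with prescribed mismatches on its edges, similar to ours, appears in the homogenization theory of \cite{gg}. A preconditioner requires more than these works provide, namely a two-sided bound for arbitrary data on the inclusions. Our coarse matrix has the form used in Stokesian dynamics \cite{dbb}: an inverse far-field mobility plus a sum of pair resistances. As a by-product we show that, for rigid particles, a matrix of this form is uniformly spectrally equivalent to the true resistance matrix.

For the scalar finite element problem, robust methods of other kinds are known. They include nearly linear time graph solvers \cite{bhv} and domain decomposition with coarse spaces computed from local eigenproblems \cite{ge,geneo}; the latter also applies to systems. We do not claim a better operation count than theirs. Our method keeps the constant-coefficient solver of \cite{gkk}, needs no eigenproblems, has a coarse dimension that is fixed in advance, and covers incompressible flow. The use of constrained local minimization to define the coarse problem is borrowed from Dohrmann \cite{dohrmann}. The recent Stokes preconditioners \cite{xxzgx,xxg} address narrow passages between fixed obstacles, whereas our inclusions move freely.

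Section \ref{S:form} formulates the problem and states the general theorems, which are proved in Section \ref{S:proofs}. Section \ref{S:balls} treats discs and spheres, and Section \ref{S:concl} contains conclusions. The lubrication estimates used in Section \ref{S:balls} are proved in the Appendix.

\section{Problem Formulation and Main Results}\label{S:form}

We measure length in units of the inclusion size. Let $\Omega$ be a bounded convex domain of any size, with boundary $\Gamma$. Let $D_1,\dots,D_m\subset\Omega$ be domains with disjoint closures. For a fixed $\rho\in(0,1/2]$ we assume:
\begin{itemize}
\item[(G1)] each $D_i$ has diameter at most $1$, is star-shaped with respect to a ball of radius $\rho$, and satisfies $\dist(D_i,\Gamma)\ge\rho$;
\item[(G2)] no ball of radius $\rho$ meets three inclusions.
\end{itemize}
There is no lower bound on the gaps and no condition on their profiles. Three disjoint balls of radius $R$ cannot all be closer than $(2/\sqrt3-1)R$ to one point. Hence (G2) holds, after decreasing $\rho$, whenever each inclusion is a union of balls of a fixed radius.

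We treat four models together. Each has a strain $e(u)$, which is a differential operator of order $k$ with a finite-dimensional kernel $\cK$. Below, $\nabla^s$ is the symmetric gradient.
\begin{center}
\begin{tabular}{lllll}
\hline
model & unknown $u$ & $e(u)$ & $k$ & $\cK$\\ \hline
(C) conductivity & potential & $\nabla u$ & 1 & constants\\
(E) elasticity & displacement & $\nabla^s u$ & 1 & rigid motions\\
(S2) Stokes, $d=2$ & stream function & $\nabla^s\nabla^\perp u$ & 2 & $\mathrm{span}\{1,x_1,x_2,|x|^2\}$\\
(S3) Stokes, $d=3$ & solenoidal velocity & $\nabla^s u$ & 1 & rigid motions\\ \hline
\end{tabular}
\end{center}
Let $V(U)$ be the space of such fields in $H^k(U)$, and let $V=V(\Omega)\cap H^k_0(\Omega)$. The problem is to find $u\in V$ with
\begin{equation}\label{E:weak}
\int_\Omega\sigma\,e(u)\cdot e(v)\,dx=f(v)\qquad\text{for all }v\in V.
\end{equation}
We allow $0\le\varepsilon_i\le1$. The value $\varepsilon_i=0$ describes a perfectly conducting or rigid inclusion. A term $\varepsilon_i^{-1}\|y\|^2$ then stands for the constraint $y=0$.

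In models (C) and (E) we also allow the \emph{finite element case}. There $\Omega$ carries a conforming shape-regular simplicial mesh that resolves the inclusions, with elements of diameter at most $\rho/4$. The space $V(U)$ then consists of the restrictions to $U$ of continuous piecewise linear fields. The mesh need not be quasi-uniform.

We write $\|\cdot\|_U$ for the norm of $L^2(U)$. The positive constants $c$ and $C$ depend only on $\rho$, on the shape regularity of the mesh, and on the constant $C_0$ in \eqref{E:approx} below. The notation $a\asymp b$ means $cb\le a\le Cb$.

\subsection{The Saddle Point Problem}

Let $\pi_i$ be the $L^2(D_i)$-orthogonal projection onto $\cK$. Its values are polynomials, which we regard as defined on all of $\mathbb{R}^d$. Put
\[
W=\{g=(g_1,\dots,g_m):\ g_i\in V(D_i),\ \pi_ig_i=0\},\qquad \|g\|_W^2=\sum_i\|e(g_i)\|_{D_i}^2,
\]
and give $V$ the norm $\|e(u)\|_\Omega$. Define $\cB:V\to W$ by $(\cB u)_i=(u-\pi_iu)|_{D_i}$, and let $(\Sigma g)_i=\varepsilon_ig_i$. As in \cite{gkk}, problem \eqref{E:weak} is equivalent to
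\begin{equation}\label{E:saddle}
\begin{bmatrix}I&\cB^*\\ \cB&-\Sigma\end{bmatrix}
\begin{bmatrix}u\\ \lambda\end{bmatrix}=
\begin{bmatrix}u_f\\0\end{bmatrix},
\end{equation}
where $u_f$ solves \eqref{E:weak} with $\sigma=1$. Applying $\cB^*$ means solving one constant-coefficient problem in $\Omega$. With these inner products the preconditioner of \cite{gkk} is the identity. The Schur complement is
\[
\cS=\Sigma+\cB\cB^*.
\]
Since the gaps are positive, arbitrary fields in the spaces $V(D_i)$ have a common extension in $V$. Thus $\cB$ is onto and $\cS$ is invertible.

For a bounded surjection $F$ between Hilbert spaces one has
\begin{equation}\label{E:dual}
((FF^*)^{-1}g,g)=\min\{\|x\|^2:Fx=g\}.
\end{equation}
Taking $F(u,y)=\cB u+\Sigma^{1/2}y$ gives
\begin{equation}\label{E:E}
E(g):=(\cS^{-1}g,g)=\min_{u\in V}J(u;g),\qquad
J(u;g)=\|e(u)\|_\Omega^2+\sum_i\varepsilon_i^{-1}\|e(u-g_i)\|_{D_i}^2 .
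\end{equation}
For a positive definite operator $\cH'$ on $W$, we denote by $\cond(\cH'\cS)$ the ratio of the supremum and the infimum of $(\cH'g,g)/E(g)$.

\subsection{The Preconditioner and Its Implementation}

\subsubsection{Two-Body Problems}

A pair $ij$ with $i<j$ is a \emph{contact} if $\delta_{ij}:=\dist(D_i,D_j)<\rho/2$. All sums over pairs run over contacts. Let $x_{ij}$ be the midpoint of a shortest segment between $D_i$ and $D_j$, and let $Q_{ij}=B(x_{ij},2)\cap\Omega$. For $v\in V(Q_{ij})$ put
\[
J_{ij}(v;g)=\|e(v)\|_{Q_{ij}}^2+\sum_{l\in\{i,j\}}\varepsilon_l^{-1}\|e(v-g_l)\|_{D_l}^2 .
\]
This functional ignores all other inclusions. Its minimizer $u_{ij}$ is unique modulo $\cK$. Define
\begin{gather*}
E_{ij}(g)=J_{ij}(u_{ij};g),\qquad \bz_{ij}(g)=\pi_iu_{ij}-\pi_ju_{ij}\in\cK,\\
G_{ij}(\zeta)=\min\{J_{ij}(v;0):\ \pi_iv-\pi_jv=\zeta\},\qquad\zeta\in\cK .
\end{gather*}
Thus $\bz_{ij}(g)$ is the potential difference, or the relative rigid motion, that the pair adopts in isolation. The quadratic form $G_{ij}$ is the conductance, stiffness or hydrodynamic resistance of the pair. The \emph{two-body preconditioner} is the self-adjoint operator $\cH_2$ given by
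\begin{equation}\label{E:H2}
(\cH_2g,g)=\|g\|_W^2+\sum_{ij}E_{ij}(g).
\end{equation}

\subsubsection{The Contact Network}

Choose a closed subspace $V_0\subset V$ such that
\begin{equation}\label{E:approx}
\inf_{w\in V_0}\big(\|u-w\|_\Omega+\|e(w)\|_\Omega\big)\le C_0\|e(u)\|_\Omega\qquad\text{for all }u\in V .
\end{equation}
This condition does not involve the inclusions, and $V_0=V$ always satisfies it. If $\Omega$ is a cube, one can use a grid of unit spacing. In (C) and (E) take piecewise linear fields on this grid, or their Scott--Zhang interpolants \cite{sz} in the finite element case. In (S2) take $C^1$ splines. In (S3) take curls of $C^1$ splines; this works because each $u\in V$ has a vector potential $\Psi\in H^2_0(\Omega)$ with $\|\nabla^2\Psi\|_\Omega\le C\|\nabla u\|_\Omega$, by \cite{cm} and scaling. These spaces have dimension $O(m)$ when the volume fraction of the inclusions is bounded below.

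For $r\in\cK^m$ let $\|r\|^2=\sum_i\|r_i\|^2_{D_i}$, and define the far-field energy
\[
b(r)=\min_{w\in V_0}\Big\{\|e(w)\|^2_\Omega+\sum_i\|r_i-\pi_iw\|_{D_i}^2\Big\}=:(\bM^{-1}r,r).
\]
Taking $w=0$ shows that $\bM\ge I$. Let $Z$ be the space of families $z=(z_{ij})$ with one element of $\cK$ for each contact, and let $\|z\|^2=\sum_{ij}\|z_{ij}\|_{Q_{ij}}^2$. The network energy of $z\in Z$ is
\begin{equation}\label{E:N}
\cN(z)=\min_{r\in\cK^m}\Big\{b(r)+\sum_{ij}G_{ij}(r_i-r_j-z_{ij})\Big\}.
\end{equation}
It measures how hard it is to realize all the relative motions $z_{ij}$ at once. The \emph{proposed preconditioner} $\cH$ is given by
\begin{equation}\label{E:H}
(\cH g,g)=(\cH_2g,g)+\cN(\bz(g)).
\end{equation}

To apply $\cH$, first solve the pair problems, which are independent of each other. Then solve \eqref{E:N} for $r$. With the grid spaces above this is a sparse system for $(r,w)$, and its size does not depend on the gaps or on the fine mesh. Next add to $u_{ij}$ the minimizer for $G_{ij}(r_i-r_j-\bz_{ij}(g))$, which is a combination of $\dim\cK$ precomputed fields, and call the sum $v_{ij}$. Differentiating \eqref{E:H} in $g_i$ gives
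\[
(\cH g)_i=g_i+\sum_{j}\varepsilon_i^{-1}\big(g_i-v_{ij}+\pi_iv_{ij}\big)\big|_{D_i},
\]
where $j$ runs over the inclusions in contact with $D_i$. Up to sign, each summand is the multiplier of a pair problem written in saddle point form. It can therefore be computed without dividing by $\varepsilon_i$.

\subsection{Main Results}\label{S:main}

\begin{theorem}\label{T:main}
Assume \textup{(G1)}, \textup{(G2)} and \eqref{E:approx}. In each of the four models, and in the finite element case of \textup{(C)} and \textup{(E)},
\begin{equation}\label{E:main}
c\,(\cH g,g)\le(\cS^{-1}g,g)\le C\,(\cH g,g)\qquad\text{for all }g\in W.
\end{equation}
The constants do not depend on the gaps, the contrasts, the number of inclusions, the domain or the mesh size. The minimal residual Lanczos method for \eqref{E:saddle}, preconditioned by $\diag(I,\cH)$, reduces the error in the norm $(\|e(u)\|_\Omega^2+(\cS\lambda,\lambda))^{1/2}$ by a factor $\eta\in(0,1)$ in at most $C\log(2/\eta)$ steps.

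If all $\varepsilon_i=0$, then moreover, for every $r\in\cK^m$,
\begin{equation}\label{E:resist}
\min\{\|e(u)\|_\Omega^2:\ u\in V,\ u=r_i\text{ on }D_i\text{ for all }i\}\asymp b(r)+\sum_{ij}G_{ij}(r_i-r_j).
\end{equation}
\end{theorem}

To describe $\cH_2$ alone, let $(\Delta r)_{ij}=r_i-r_j$, and let $\mathbf{G}$ be the block-diagonal operator on $Z$ with the forms $G_{ij}$. By \eqref{E:dual},
\begin{equation}\label{E:T}
\cN(z)=(\bT^{-1}z,z),\qquad \bT=\mathbf{G}^{-1}+\Delta\bM\Delta^*.
\end{equation}
Let $\gamma_1\le\gamma_2\le\cdots$ be the eigenvalues of $\bT$, and set $\gamma_n=1$ for $n>\dim Z$. For $n\le\dim W$ let
\[
\mu_n=\inf_{\dim X=n}\ \max_{0\ne g\in X\subset W}\frac{(\cH_2g,g)}{E(g)}
\]
be the min-max values of $\cH_2\cS$. In the finite element case these are its eigenvalues.

\begin{theorem}\label{T:spec}
Under the assumptions of Theorem \ref{T:main},
\[
\mu_n\asymp\gamma_n\quad\text{for all }n\le\dim W,\qquad \cond(\cH_2\cS)\asymp1/\gamma_1 .
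\]
Suppose further that the form of a positive definite operator $\cH'$ is a sum of nonnegative quadratic forms, each depending on at most two of the $g_i$, and that each $g_i$ occurs in at most $p$ of them. Then $\cond(\cH'\cS)\ge c/(p\gamma_1)$.
\end{theorem}

By \eqref{E:T}, a small eigenvalue corresponds to contact forces $t$ that are concentrated on stiff contacts and nearly balance on the inclusions, $\Delta^*t\approx0$. An exactly balanced family is called a \emph{self-stress}. In model (C) it is a circulation in the contact graph.

The theorems follow from two facts. The first says that pair fields can be joined into a global field, with an error on each inclusion that is controlled by the disagreement \emph{on that inclusion alone}. This is the reason for uniformity in the contrasts.

\begin{lemma}\label{L:glue}
Let $y_i\in V(D_i)$ be given for each inclusion, and $y_{ij}=y_{ji}\in V(Q_{ij})$ for each contact. Then there is $y\in V$ such that
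\begin{align}
\|y\|_{H^k(\Omega)}^2&\le C\sum_i\|y_i\|^2_{H^k(D_i)}+C\sum_{ij}\|y_{ij}\|^2_{H^k(Q_{ij})},\label{E:glue1}\\
\|y-y_i\|^2_{H^k(D_i)}&\le C\sum_j\|y_{ij}-y_i\|^2_{H^k(D_i)}\qquad\text{for every }i.\label{E:glue2}
\end{align}
\end{lemma}

The second says that any family of relative motions can be produced, up to an error of bounded network energy, by data of bounded two-body energy.

\begin{lemma}\label{L:lift}
There is a linear map $z\mapsto g$ from $Z$ to $W$, in which $g_i$ depends only on the $z_{ij}$ with $j>i$, such that
\begin{equation}\label{E:lift}
(\cH_2g,g)+\cN(z+\bz(g))\le C\|z\|^2 .
\end{equation}
\end{lemma}

\section{Proofs of the Statements in Section \ref{S:main}}\label{S:proofs}

\subsection{Preliminaries}

Let $U$ have diameter at most $8$ and be star-shaped with respect to a ball of radius $\rho$. This applies to every $D_i$ and $Q_{ij}$. We use the following classical facts, whose constants depend only on $\rho$.
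\begin{itemize}
\item[(F1)] \emph{Korn and Poincar\'e inequalities} \cite{ko}. If $D\subset U$ contains a ball of radius $\rho$, and $\pi_D$ is the $L^2(D)$-projection onto $\cK$, then $\|v-\pi_Dv\|_{H^k(U)}\le C\|e(v)\|_U$. Also $\|\zeta\|_{H^k(U)}\le C\|\zeta\|_D$ for $\zeta\in\cK$.
\item[(F2)] \emph{Extension} \cite{stein}. For $l\le3$ there is an extension operator $H^l(U)\to H^l(\mathbb{R}^d)$ of norm at most $C$.
\item[(F3)] \emph{Potentials} \cite{cm}. Let $d=3$. A solenoidal field $v\in H^1(U)$ equals $\curl\Psi$ with $\|\Psi\|_{H^2(U)}\le C\|v\|_{H^1(U)}$. A curl-free field $F\in H^2(U)$ equals $\nabla\varphi$ with $\|\varphi\|_{H^3(U)}\le C\|F\|_{H^2(U)}$.
\end{itemize}
None of them will be applied to the thin region between two inclusions.

By (G1), each inclusion has at most $C$ contacts, and each point lies in at most $C$ of the sets $Q_{ij}$. We use this whenever local estimates are summed.

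From (F1) we get $\|\pi_iv-\pi_jv\|_{Q_{ij}}\le C\|e(v)\|_{Q_{ij}}$. Applying this to the minimizers that define $E_{ij}$, $G_{ij}$ and $b$ gives
\begin{equation}\label{E:basic}
\|\bz(g)\|^2\le C(\cH_2g,g),\qquad G_{ij}(\zeta)\ge c\|\zeta\|_{Q_{ij}}^2,\qquad\|\Delta r\|^2\le Cb(r).
\end{equation}
The last two bounds imply $\bT\le CI$. By orthogonality, $J_{ij}(v;g)=E_{ij}(g)+J_{ij}(v-u_{ij};0)$. Hence
\begin{equation}\label{E:pyth}
\min\{J_{ij}(v;g):\ \pi_iv-\pi_jv=\zeta\}=E_{ij}(g)+G_{ij}(\zeta-\bz_{ij}(g)).
\end{equation}

Finally, fix smooth functions $\chi_i$ and $\tau_i$, with derivatives up to order three bounded by $C$, such that
\[
\chi_i=\begin{cases}1&\text{if }\dist(x,D_i)\le\rho/8,\\0&\text{if }\dist(x,D_i)\ge\rho/4,\end{cases}
\qquad
\tau_i=\begin{cases}1&\text{if }x\in D_i,\\0&\text{if }\dist(x,D_i)\ge\rho/16.\end{cases}
\]
By (G2), at most two of the $\chi_i$ are nonzero at any point. If two are nonzero, their indices form a contact.

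\subsection{Proof of Lemma \ref{L:glue}}

Put $\theta_i=\chi_i\prod_{j\ne i}(1-\chi_j)$ and $\theta_{ij}=\chi_i\chi_j$. These functions have compact support in $\Omega$ and $Q_{ij}$ respectively. On $D_i$ we have
\begin{equation}\label{E:theta}
\theta_i=1-\sum_{j\ne i}\chi_j,\qquad\theta_{ij}=\chi_j,
\end{equation}
and all the functions $\theta_j$ and $\theta_{jl}$ that do not carry the index $i$ vanish.

\medskip\noindent\textbf{I. Models (C), (E) and (S2).} Extend each $y_i$ by (F2) and set
\[
y=\sum_i\theta_iy_i+\sum_{ij}\theta_{ij}y_{ij}.
\]
The product rule gives \eqref{E:glue1}. By \eqref{E:theta}, $y-y_i=\sum_j\chi_j(y_{ij}-y_i)$ on $D_i$, which gives \eqref{E:glue2}.

\medskip\noindent\textbf{II. The finite element case.} Apply the Scott--Zhang operator \cite{sz} to the extension of $y_i$, choosing the averaging simplex in $\overline{D_i}$ for each node of $\overline{D_i}$. The result is a finite element extension of $y_i$ whose $H^1(\Omega)$ norm is at most $C\|y_i\|_{H^1(D_i)}$. Let $y$ be the nodal interpolant $I_h$ of the sum in part I. Every element that meets the support of $\theta_{ij}$ lies in $Q_{ij}$. On an element $K$, for linear $v$,
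\[
\|I_h(\theta v)\|_{H^1(K)}\le C\|\theta\|_{W^{1,\infty}(K)}\|v\|_{H^1(K)}.
\]
On $D_i$ we have $y-y_i=\sum_jI_h(\chi_j(y_{ij}-y_i))$. Both estimates follow by summing over elements.

\medskip\noindent\textbf{III. Model (S3).} To keep the field solenoidal we join vector potentials. By (F3) and (F2), choose $\Psi_i\in H^2(\mathbb{R}^3)$ with $\curl\Psi_i=y_i$ on $D_i$, and $\Psi_{ij}\in H^2(Q_{ij})$ with $\curl\Psi_{ij}=y_{ij}$. Their norms are bounded by those of $y_i$ and $y_{ij}$, up to a constant. The difference $\Psi_{ij}-\Psi_i$ need not be small on $D_i$ when $y_{ij}-y_i$ is small there, so we change the gauge.

Fix a contact $ij$. For $l\in\{i,j\}$ choose $\Theta^l_{ij}$ on $D_l$ with
\begin{equation}\label{E:Theta}
\curl\Theta_{ij}^l=y_{ij}-y_l,\qquad\|\Theta^l_{ij}\|_{H^2(D_l)}\le C\|y_{ij}-y_l\|_{H^1(D_l)}.
\end{equation}
The field $\Psi_{ij}-\Psi_l-\Theta_{ij}^l$ is curl-free on $D_l$. By (F3) and (F2) it equals $\nabla\varphi^l_{ij}$ there, where
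\[
\|\varphi_{ij}^l\|_{H^3(\mathbb{R}^3)}\le C\big(\|y_{ij}\|_{H^1(Q_{ij})}+\|y_l\|_{H^1(D_l)}\big).
\]
Set
\[
\widetilde\Psi_{ij}=\Psi_{ij}-\nabla(\tau_i\varphi^i_{ij}+\tau_j\varphi^j_{ij}),\qquad
y=\curl\Big(\sum_i\theta_i\Psi_i+\sum_{ij}\theta_{ij}\widetilde\Psi_{ij}\Big).
\]
Then $y\in V$, and \eqref{E:glue1} holds. Since $\curl\widetilde\Psi_{ij}=y_{ij}$, formula \eqref{E:theta} gives
\[
y-y_i=\sum_j\Big[\chi_j(y_{ij}-y_i)+\nabla\chi_j\times(\widetilde\Psi_{ij}-\Psi_i)\Big]\qquad\text{on }D_i .
\]
A point of $D_i$ at which $\nabla\chi_j\ne0$ has distance at least $\rho/8$ from $D_j$. Near such a point $\tau_i=1$ and $\tau_j=0$, so $\widetilde\Psi_{ij}-\Psi_i=\Theta_{ij}^i$. Now \eqref{E:Theta} yields \eqref{E:glue2}. \hfill$\Box$

\medskip
The change of gauge in part III is needed only away from the narrow part of the gap. In the plane the only gauge freedom is an additive constant, which cannot be cut off. This is why (S2) carries a fourth network unknown per inclusion.

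\subsection{Proof of Theorem \ref{T:main}}

\textbf{I. Lower bound for $E$.} Let $u\in V$ and $r_i=\pi_iu$. Since $\varepsilon_i\le1$, the triangle inequality gives $\|g\|_W^2\le2J(u;g)$. Since $\sum_i\|\pi_i(u-w)\|_{D_i}^2\le\|u-w\|_\Omega^2$, condition \eqref{E:approx} gives $b(r)\le C\|e(u)\|_\Omega^2$. By \eqref{E:pyth},
\[
\sum_{ij}\big[E_{ij}(g)+G_{ij}(r_i-r_j-\bz_{ij}(g))\big]\le\sum_{ij}J_{ij}(u;g)\le CJ(u;g).
\]
Therefore
\begin{equation}\label{E:Phi}
\Phi(g,r):=(\cH_2g,g)+b(r)+\sum_{ij}G_{ij}(r_i-r_j-\bz_{ij}(g))\le CJ(u;g).
\end{equation}
As $(\cH g,g)=\min_r\Phi(g,r)$, minimizing over $u$ gives the first inequality in \eqref{E:main}.

\medskip\noindent\textbf{II. Upper bound for $E$.} Fix $g$ and $r$. Let $w$ be the minimizer for $b(r)$, and let $v_{ij}$ be a minimizer in \eqref{E:pyth} with $\zeta=r_i-r_j$. By adding an element of $\cK$ we arrange that $\pi_iv_{ij}=r_i$ and $\pi_jv_{ij}=r_j$. Apply Lemma \ref{L:glue} to
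\[
y_i=g_i+r_i-w,\qquad y_{ij}=v_{ij}-w .
\]
We have $\pi_iy_i=\pi_iy_{ij}=r_i-\pi_iw$. Hence (F1) gives
\begin{align*}
\|y_i\|_{H^k(D_i)}&\le C\big(\|e(g_i)\|_{D_i}+\|e(w)\|_{D_i}+\|r_i-\pi_iw\|_{D_i}\big),\\
\|y_{ij}\|_{H^k(Q_{ij})}&\le C\big(\|e(v_{ij})\|_{Q_{ij}}+\|e(w)\|_{Q_{ij}}+\|r_i-\pi_iw\|_{D_i}\big),\\
\|y_{ij}-y_i\|^2_{H^k(D_i)}&\le C\|e(v_{ij}-g_i)\|^2_{D_i}\le C\varepsilon_iJ_{ij}(v_{ij};g),
\end{align*}
and the last bound also holds with $i$ and $j$ exchanged. Put $u=w+y$. By \eqref{E:glue1}, $\|e(u)\|_\Omega^2\le C\Phi(g,r)$. On $D_i$ we have $u-g_i-r_i=y-y_i$, so \eqref{E:glue2} gives
\begin{equation}\label{E:onDi}
\|u-g_i-r_i\|^2_{H^k(D_i)}\le C\varepsilon_i\sum_jJ_{ij}(v_{ij};g).
\end{equation}
Thus $J(u;g)\le C\Phi(g,r)$. Minimizing over $r$ completes the proof of \eqref{E:main}.

If all $\varepsilon_i=0$ and $g=0$, then \eqref{E:onDi} says that $u=r_i$ on $D_i$. Together with \eqref{E:Phi}, this proves \eqref{E:resist}.

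\medskip\noindent\textbf{III. The iteration.} In the variables $(u',\lambda)$ with $u'=u+\cB^*\lambda$, the quadratic form of the operator in \eqref{E:saddle} is $\|u'\|_V^2-(\cS\lambda,\lambda)$. Since $\|\cB^*\lambda\|_V^2\le(\cS\lambda,\lambda)$, inequality \eqref{E:main} implies
\[
\|u'\|_V^2+(\cS\lambda,\lambda)\asymp\|u\|_V^2+(\cS\lambda,\lambda)\asymp\|u\|_V^2+(\cH^{-1}\lambda,\lambda).
\]
In the first of these norms, the form has continuity and inf-sup constants equal to one. In the last, the preconditioned operator is self-adjoint. Its spectrum therefore lies in $[-C,-c]\cup[c,C]$. The usual Chebyshev estimate, applied to the square of the operator, gives the stated number of steps. \hfill$\Box$

\subsection{Proof of Lemma \ref{L:lift}}

For each inclusion $i$ and each contact $ij$, $i<j$, define
\[
f_i=\sum_{l>i}\chi_lz_{il},\qquad v_{ij}=\chi_i(f_i-z_{ij})+\chi_jf_j .
\]
Where $\chi_i\chi_j\ne0$ all other cutoffs vanish, so $f_j=0$ and $f_i=\chi_jz_{ij}$ there. Consequently
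\begin{equation}\label{E:traces}
v_{ij}=f_i-z_{ij}\ \text{ on }D_i,\qquad v_{ij}=f_j\ \text{ on }D_j .
\end{equation}
In the finite element case, replace $f_i$ and $v_{ij}$ by their nodal interpolants; interpolation preserves $\cK$. In (S3), write $z_{il}=U+\xi\times x$ with the origin at $x_{il}$. Replace it in the two definitions by its potential $\frac12U\times x-\frac12|x|^2\xi$, and take the curl of the results. In all cases the fields are admissible, \eqref{E:traces} holds, and
\[
\sum_i\|f_i\|_{H^k(D_i)}^2+\sum_{ij}\|v_{ij}\|^2_{H^k(Q_{ij})}\le C\|z\|^2 .
\]

Set $r_i=\pi_if_i$ and $g_i=(f_i-r_i)|_{D_i}$. By \eqref{E:traces}, the terms of $J_{ij}(v_{ij};g)$ that contain $\varepsilon_i$ or $\varepsilon_j$ vanish, and $\pi_iv_{ij}-\pi_jv_{ij}=r_i-r_j-z_{ij}$. Hence \eqref{E:pyth} gives
\[
E_{ij}(g)+G_{ij}\big(r_i-r_j-z_{ij}-\bz_{ij}(g)\big)\le\|e(v_{ij})\|_{Q_{ij}}^2 .
\]
Sum over the contacts and add the bound $\|g\|_W^2+b(r)\le\|g\|_W^2+\|r\|^2\le C\|z\|^2$. This gives \eqref{E:lift}. \hfill$\Box$

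\subsection{Proof of Theorem \ref{T:spec}}

\textbf{I. Lower bound for $\mu_n$.} Consider the $g$ for which $\bz(g)$ is orthogonal to the first $n-1$ eigenvectors of $\bT$, or to all of them if $n>\dim Z$. They form a subspace of codimension at most $n-1$. On it, \eqref{E:main}, \eqref{E:T} and \eqref{E:basic} give $E(g)\le C(1+\gamma_n^{-1})(\cH_2g,g)$. Since $\gamma_n\le C$, we obtain $\mu_n\ge c\gamma_n$.

\medskip\noindent\textbf{II. Upper bound for $\mu_n$.} By \eqref{E:main}, $(\cH_2g,g)\le CE(g)$ for all $g$. We may therefore assume that $\gamma_n$ is smaller than a suitable constant. Let $z$ lie in the span of the first $n$ eigenvectors of $\bT$, and let $g$ be given by Lemma \ref{L:lift}. Then
\[
\cN(\bz(g))\ge\tfrac12\cN(z)-\cN(z+\bz(g))\ge\Big(\frac1{2\gamma_n}-C\Big)\|z\|^2\ge\frac{\|z\|^2}{4\gamma_n}.
\]
So $z\mapsto g$ is injective on this span, and $E(g)\ge c\gamma_n^{-1}\|z\|^2\ge c\gamma_n^{-1}(\cH_2g,g)$. Thus $\mu_n\le C\gamma_n$.

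If $0\ne u\in V$ is supported in $D_1$ and $g=\cB u$, then $E(g)\le\|e(u)\|^2_\Omega=\|g\|_W^2\le(\cH_2g,g)$. The supremum of $(\cH_2g,g)/E(g)$ therefore lies in $[1,C]$, and $\cond(\cH_2\cS)\asymp1/\gamma_1$.

\medskip\noindent\textbf{III. Other pairwise preconditioners.} Scale $\cH'$ so that $(\cH'g,g)\le E(g)\le\kappa(\cH'g,g)$, where $\kappa=\cond(\cH'\cS)$. Let $q(g_i,g_j)$ be one of its terms.

Apply Theorem \ref{T:main} to the configuration that consists of $D_i$ and $D_j$ alone. Its network has at most one contact, and the choice $r_i=z_{ij}$, $r_j=0$ shows that its energy is at most $\|z\|^2$. In view of \eqref{E:basic}, we obtain $u\in V$ with
\[
\|e(u)\|_\Omega^2+\sum_{l\in\{i,j\}}\varepsilon_l^{-1}\|e(u-g_l)\|_{D_l}^2\le C\big(\|e(g_i)\|_{D_i}^2+\|e(g_j)\|^2_{D_j}+E_{ij}(g)\big).
\]
The last term is omitted if $ij$ is not a contact. Let $g'$ agree with $g$ on these two inclusions and with $\cB u$ on all others. Then $J(u;g')$ equals the left side, and
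\[
q(g_i,g_j)\le(\cH'g',g')\le E(g')\le J(u;g').
\]
Terms that depend on one inclusion are treated in the same way. Summing over all terms gives $\cH'\le Cp\,\cH_2$. Hence $E(g)\le Cp\kappa(\cH_2g,g)$, that is, $1/\mu_1\le Cp\kappa$. \hfill$\Box$

\section{Results for Discs and Spheres}\label{S:balls}

In this section we consider the continuous problems with all $\varepsilon_i=0$. The inclusions are balls of a common radius $R\in[1/4,1/2]$ with centers $o_i$. We take $\rho=1/30$, so that (G2) holds.

For a contact with gap $\delta$, put the origin at $x_{ij}$ and the $x_d$-axis along the unit vector $n_{ij}$ that points from $o_j$ to $o_i$. Write $x=(x',x_d)$. Let $\omega_2=\delta^{-1/2}$ and $\omega_3=|\log\delta|$.

\begin{lemma}\label{L:lub}
The form $G_{ij}(\zeta)$ is comparable to the expression in the last column.
\begin{center}
\begin{tabular}{lll}
\textup{(C)}&$\zeta=a$&$\omega_da^2$\\[2pt]
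\textup{(E)}&$\zeta=U+Ax,\ A^T=-A$&$\omega_d|U|^2+|A|^2$\\[2pt]
\textup{(S2)}&$\zeta=a_0+a_1x_1+a_2x_2+a_3|x|^2$&$\delta^{-5/2}a_0^2+\delta^{-3/2}a_1^2+\delta^{-1/2}(a_2^2+a_3^2)$\\[2pt]
\textup{(S3)}&$\zeta=U+\xi\times x$&$\delta^{-1}U_3^2+|\log\delta|(|U'|^2+|\xi'|^2)+\xi_3^2$
\end{tabular}
\end{center}
\end{lemma}

These are the classical orders of lubrication theory; see \cite{keller,jo,bgn}. The Appendix proves the two-sided form stated here.

Each contact thus has $\dim\cK$ coordinates, and each coordinate has a \emph{weight}, namely its coefficient in the table. Let $\bR$ map $r\in\cK^m$ to the list of coordinates of all the differences $r_i-r_j$. The Euclidean norm of the coordinates is uniformly equivalent to the norm of $Z$. So, up to constant factors, the eigenvalues of $\bT$ are those of
\begin{equation}\label{E:Tprime}
\bT'=\diag(1/\text{weight})+\bR\bM\bR^*,\qquad \bT'\le CI .
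\end{equation}
In (S3), the rows of $\bR$ that belong to the coordinates $U_3$ form the rigidity matrix of the bar framework of contacts:
\[
(\bR_0r)_{ij}=\big(r_i(o_i)-r_j(o_j)\big)\cdot n_{ij}.
\]

\begin{theorem}\label{T:balls}
\textup{(a)} In model \textup{(S3)}, for any packing with at least one contact, let $\delta$ be the smallest gap and let $\gamma$ be the least eigenvalue of $\diag(\delta_{ij})+\bR_0\bM\bR_0^*$. Then, uniformly in $m$,
\[
\frac c\gamma\le\cond(\cH_2\cS)\le\frac{C|\log\delta|}{\gamma}.
\]
\textup{(b)} In any of the four models, fix centers at distance at least $1$ from each other and from $\Gamma$. Let the balls have diameter $1-\delta$, with $\delta\to0$. For each unbounded weight $\omega=\omega(\delta)$ in Lemma \ref{L:lub}, let $s(\omega)$ be the dimension of the space of linear relations among the rows of $\bR$ whose weights have order at least $\omega$. Then $\mu_n\asymp1/\omega$, where $\omega$ is the largest such weight with $s(\omega)\ge n$. If there is none, $\mu_n\asymp1$. In this part the constants may depend on the centers.
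\end{theorem}

\begin{proof}
(a) The matrix that defines $\gamma$ is a principal submatrix of $\bT'$. Hence $\lambda_{\min}(\bT')\le\gamma\le C$. Conversely, write $t=t_0+t_1$, where $t_0$ is the part on the rows of $\bR_0$. All other weights are at most $|\log\delta|$, so $|t_1|^2\le|\log\delta|(\bT't,t)$. Also
\[
\gamma|t_0|^2\le(\bT't_0,t_0)\le2(\bT't,t)+C|t_1|^2 .
\]
Thus $\gamma|t|^2\le C|\log\delta|(\bT't,t)$, and Theorem \ref{T:spec} applies.

(b) For small $\delta$, the set of contacts and the map $\bR$ do not depend on $\delta$. Let $X_\omega$ be the space of relations in the statement. It consists of the $t$ with $\bR^*t=0$ that are supported on the indicated rows. On $X_\omega$ we have $(\bT't,t)\le C|t|^2/\omega$. So $\gamma_n\le C/\omega$ for $n\le s(\omega)$.

Let $\omega'$ be the next smaller unbounded weight, or $1$ if there is none. Let $t_1$ be the part of $t$ on the remaining rows. The form $|t_1|^2+\|\bR^*t\|^2$ has kernel $X_\omega$, and up to uniform equivalence it does not depend on $\delta$. Since $\bM\ge I$, for $t\perp X_\omega$ we get
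\[
|t|^2\le C\big(|t_1|^2+\|\bR^*t\|^2\big)\le C\omega'(\bT't,t).
\]
So $\gamma_n\ge c/\omega'$ for $n>s(\omega)$. Finally, by \eqref{E:Tprime}, every $\gamma_n$ is at most $C$ and at least $c$ divided by the largest weight. Theorem \ref{T:spec} completes the proof.
\end{proof}

\noindent\emph{Example 1.} In (C), the number of values $\mu_n$ that tend to zero equals the number of independent cycles in the graph of closing gaps. Each has order $\sqrt\delta$ for discs and $1/|\log\delta|$ for spheres. Three mutually close discs already give $\cond(\cH_2\cS)\asymp\delta^{-1/2}$.

\medskip\noindent\emph{Example 2.} In (S2) all four weights are unbounded, so the condition number again stays bounded exactly when that graph has no cycle. For three mutually close discs it is of order $\delta^{-3/2}$. Indeed, the three rows $a_0$ are independent, because each $r_i$ is evaluated at two different points. If the three rows $a_1$ vanish, the centers move rigidly. After subtracting a common element of $\cK$, each $r_i$ is then radial about $o_i$, so it takes the same value at its two contact points. The cyclic sum of the rows $a_0$ therefore vanishes. This gives a relation among the rows $a_0$ and $a_1$. It reflects the fluid trapped between the three discs, which no pair problem sees.

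\medskip\noindent\emph{Example 3.} In (S3), part (b) gives the order $1/\delta$ exactly when the framework of closing gaps has a self-stress. For three mutually close spheres it has none. There are, however, $15$ rows of unbounded weight, and their rank is at most $12$. The condition number is therefore of order $|\log\delta|$.

Part (a) gives statements that are uniform in $m$. If some $n\ge3$ spheres have more than $3n-6$ mutual contacts with gaps at most $\delta'$, these rows of $\bR_0$ are dependent, and the condition number is at least $c/\delta'$. If instead the contact normals at each sphere are uniformly linearly independent, then $\bR_0\bR_0^*$ is uniformly positive. The condition number is then $O(|\log\delta|)$, however large the clusters are. The matrix $\bR_0\bR_0^*$ is also the operator whose lowest mode governs the divergence of viscosity at jamming in the model of Lerner, D\"uring and Wyart \cite{ldw}.

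\medskip
Small clusters could be handled by blocks with more than two inclusions. The next theorem shows that this does not work in general. Let $\omega_\star$ be $\omega_d$ in (C) and (E), $\delta^{-3/2}$ in (S2), and $\delta^{-1}$ in (S3).

\begin{theorem}\label{T:range}
Let $m\ge\sqrt{\omega_\star}$ balls of diameter $1-\delta$, $\delta<\rho/2$, have centers $o_i=(0,\dots,0,i)$ with $1\le\dist(o_i,\Gamma)\le2$. Let $L\ge1$ be an integer. If $\cH'$ is any positive definite operator on $W$ whose $(i,j)$ block vanishes for $|i-j|\ge L$, then
\[
\cond(\cH'\cS)\ge c\,\omega_\star/L^2 .
\]
\end{theorem}

\begin{proof}
We may assume that $\omega_\star/L^2$ exceeds a large constant, and then $m\ge2L$. For $\zeta\in\cK$, let $\ell(\zeta)$ be the coordinate $a$, $U_d$, $a_1$ or $U_3$, according to the model. It does not change when the origin moves along the axis, and $G_{i,i+1}(\zeta)\ge c\,\omega_\star\ell(\zeta)^2$. Let $\zeta_0\in\cK$ have this coordinate equal to $1$ and the others equal to $0$.

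Define $z^\pm\in Z$ by $z^\pm_{i,i+1}=(\pm1)^s\zeta_0$ if $i=sL$ for an integer $s$, and by zero otherwise. Then $\|z^\pm\|^2\le Cm$. Let $g^\pm$ be given by Lemma \ref{L:lift}. Both are supported on the inclusions with indices $sL$, and they agree there up to signs. Hence $(\cH'g^+,g^+)=(\cH'g^-,g^-)$, so
\begin{equation}\label{E:pm}
E(g^+)\le\cond(\cH'\cS)\,E(g^-).
\end{equation}

We can write $z^-=\Delta r$ with all $r_i\in\{0,\zeta_0\}$. So $\cN(z^-)\le\|r\|^2\le Cm$. By \eqref{E:main} and \eqref{E:lift}, $E(g^-)\le Cm$.

Now consider $z^+$. By convexity, $B(o_i,4)$ contains a unit ball outside $\Omega$. Applying (F1) to the zero extension of $w\in V$ gives $\|w\|_{D_i}\le C\|e(w)\|_{B(o_i,4)}$. Therefore $b(r)\ge c\|r\|^2$. Let $r$ be the minimizer for $\cN(z^+)$. Put $\alpha_i=\ell(r_i)$ and $\beta_i=\ell(z^+_{i,i+1})-\alpha_i+\alpha_{i+1}$. Then
\[
\cN(z^+)\ge c\big(|\alpha|^2+\omega_\star|\beta|^2\big).
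\]
Let $\psi_i=\min(i,m-i)/m$. At least $m/(4L)$ multiples of $L$ lie in $[m/4,3m/4]$. Summation by parts gives
\[
\frac{m}{16L}\le\sum_{i=1}^{m-1}\psi_i\,\ell(z^+_{i,i+1})=\sum_{i=1}^{m-1}\psi_i\beta_i+\sum_{i=1}^m(\psi_i-\psi_{i-1})\alpha_i\le\sqrt m\,|\beta|+\frac{|\alpha|}{\sqrt m}.
\]
Since $m^2\ge\omega_\star$, it follows that $\cN(z^+)\ge cm\omega_\star/L^2$. By \eqref{E:main} and \eqref{E:lift}, $E(g^+)\ge cm\omega_\star/L^2-Cm$. The claim now follows from \eqref{E:pm}.
\end{proof}

\section{Conclusions}\label{S:concl}

Under (G1) and (G2), the saddle point method of \cite{gkk} can be made independent of the gaps by adding two-body problems and one contact network. This holds for conductivity, elasticity and Stokes flow, for all $\varepsilon_i\in[0,1]$. If the network is omitted, the small eigenvalues that remain are those of the matrix \eqref{E:T}, up to constant factors. For equal balls at infinite contrast they are governed by cycles and self-stresses of the contacts.

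The results have several limits. They do not cover unbounded size ratios, triple contacts or contacts with the wall, and the Stokes problem is treated before discretization. We bound the number of iterations, but not the cost of factoring the pair and network problems. The lower bounds concern eigenvalues and condition numbers. A Krylov method can still converge quickly when there are only a few small eigenvalues, and Theorem \ref{T:spec} can be used to count them.

\section{Appendix: Proof of Lemma \ref{L:lub}}

Here $G:=G_{ij}(\zeta)$ is the minimum of $\|e(v)\|_{Q_{ij}}^2$ over $v\in V(Q_{ij})$ with $v=\zeta$ on $D_i$ and $v=0$ on $D_j$. The neck is the set $\{|x'|<R/2,\ |x_d|<h(x')/2\}$ between the balls. Its width $h$ is radial, with $h\asymp\delta+|x'|^2$ and $|\nabla h|\le C|x'|$. Integrals in $x'$ are taken over $|x'|<R/2$. Note that $\int h^{-1}dx'\asymp\omega_d$ and $\int|x'|^2h^{-1}dx'\le C$.

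\medskip\noindent\textbf{I. Upper bounds.} Let $\varrho_l=\dist(\cdot,D_l)$ and $\theta=\vartheta(\varrho_j/(\varrho_i+\varrho_j))$, where $\vartheta$ is smooth, vanishes near $0$ and equals $1$ near $1$. Then $\theta$ is axisymmetric, equals $1$ on $D_i$ and vanishes on $D_j$. For $l\le2$ we have $|\nabla^l\theta|\le Ch^{-l}$ in the neck and $|\nabla^l\theta|\le C$ elsewhere in $Q_{ij}$. In the neck, $|x|^2\le Ch$.

In (C), (E) and (S2) take $v=\theta\zeta$. The first two bounds follow from the integrals just noted. In (S2) the energy in the neck is at most
\[
C\int\Big(\frac{a_0^2+a_1^2x_1^2}{h^3}+\frac{a_1^2+a_2^2+a_3^2}{h}\Big)dx_1,
\]
which has the stated order. In (S3) take
\[
v=\curl(\theta\Psi)+\theta\,\xi_3\,n_{ij}\times x,\qquad
\Psi=\tfrac12U_3\,n_{ij}\times x+x_3\,U'\times n_{ij}-\tfrac12|x|^2\xi' .
\]
The second term of $v$ is solenoidal by axisymmetry, and its energy is at most $C\xi_3^2$. In the neck, $|\Psi|\le|U_3||x'|+Ch(|U'|+|\xi'|)$ and $|\nabla\Psi|\le C(|U|+|\xi'|)$. Since $\int|x'|^2h^{-3}dx'\le C/\delta$, the first term has the stated energy.

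\medskip\noindent\textbf{II. Lower bounds.} By \eqref{E:basic}, $G$ controls the squares of all coordinates of $\zeta$. We may therefore assume that $\delta$ is small, and absorb any error bounded by those squares. For the minimizer $v$, (F1) gives $\|v\|^2_{H^k(Q_{ij})}\le CG$.

If $k=1$, integration along vertical segments of the neck gives
\[
\int|\zeta(x',h/2)|^2h^{-1}dx'\le CG .
\]
Hence $\omega_d|\zeta(0)|^2\le CG$. This settles (C) and (E), and gives $|\log\delta||U|^2\le CG$ in (S3).

In (S2), both $v$ and $\partial_2v$ vanish at the lower end of each segment. So
\[
\int\big(h^{-3}\zeta^2+h^{-1}(\partial_2\zeta)^2\big)(x_1,h/2)\,dx_1\le CG .
\]
Restrict the integral to $|x_1|<\sqrt\delta$, where $h\asymp\delta$. Since $\partial_2\zeta=a_2+a_3h$, the second term gives $\delta^{-1/2}a_2^2\le CG$. Next, $\zeta=a_0+a_1x_1+a_3x_1^2+O(\delta|a_2|+\delta^2|a_3|)$. The first term, with the equivalence of norms on quadratic polynomials, then gives $\delta^{-5/2}a_0^2+\delta^{-3/2}a_1^2+\delta^{-1/2}a_3^2\le CG$.

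In (S3), let $q(x')=\int_{-h/2}^{h/2}v'\,dx_3$ be the horizontal flux. Then $|q|^2\le h^3\int|\partial_3v|^2dx_3$. Incompressibility gives, in the sense of distributions,
\[
\nabla'\cdot q=\big(-\zeta_3+\tfrac12\zeta'\cdot\nabla h\big)(x',h/2)=-U_3-\xi_1x_2+\xi_2x_1+O\big(|x'|(|U'|+h|\xi|)\big).
\]
Let $\sqrt\delta\le s\le R/4$, and let $P_s$ be the integral of $|\nabla v|^2$ over the part of the neck where $s<|x'|<2s$. On this annulus $h\asymp s^2$, so the integral of $|q|$ over it is at most $Cs^4P_s^{1/2}$. Fix a smooth function $\phi\ge0$, $\phi\not\equiv0$, supported in $(1,2)$. Test the identity with $\phi(|x'|/s)$ and with $\phi(|x'|/s)x_l/s$, $l=1,2$. By parity these tests separate $U_3$, $\xi_1$ and $\xi_2$, and they yield
\[
s^{-2}U_3^2+|\xi'|^2\le C\big(P_s+|U'|^2+s^4|\xi|^2\big).
\]
Summing over $s=2^n\sqrt\delta\le R/4$, $n\ge0$, we obtain
\[
\delta^{-1}U_3^2+|\log\delta||\xi'|^2\le C\big(G+|\log\delta||U'|^2+|\xi|^2\big)\le CG .
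\]
This completes the proof. \hfill$\Box$

\end{document}
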